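\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}
\title{D-optimal designs for the Mitscherlich function:\\ a short proof by chord slopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Mitscherlich function describes a mean response by an intercept, a slope
and a power of the stimulus. Heidari, Manju, IJzerman-Boon and van den Heuvel
determined its locally D-optimal three-point designs for responses in the
exponential family. We derive their three theorems from one factorization of
the information determinant and the monotonicity of the chord slopes of a
convex function. The proof also removes one of their hypotheses and settles the
position of the outer stimuli for Binomial responses.
\end{abstract}

\section{Introduction}

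Stimulus-response relations in agriculture, pharmacology and the validation of
measurement systems are often described by the Mitscherlich function
$\mathbb{E}(y|x)=\beta_1+\beta_2x^{\beta_3}$. Estimating its parameters takes
at least three stimuli. A locally D-optimal three-point design places them so
that the determinant of the Fisher information is maximal at a given parameter
value.

For normal responses with constant variance, Box and Lucas \cite{BL}, Han and
Chaloner \cite{HC}, and Dette \textit{et al}.\ \cite{DKBB} found the optimal
designs in different parametrizations. Yang \cite{Y} and Dette and Melas
\cite{DM} gave general conditions under which optimal designs for non-linear
models have few support points and contain boundary points. For count
responses, Dette, Kettelhake and Bretz \cite{DKB} treated the Michaelis-Menten
and EMAX curves.

Heidari \textit{et al}.\ \cite{H} studied the Mitscherlich function for a
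general exponential family. Their main result consists of three theorems: under
conditions on the canonical link function, the first stimulus is as small as
possible, the third is as large as possible, and the second solves an explicit
equation and obeys an explicit bound. Their proof, the only one we know in this
generality, analyzes the determinant separately in each stimulus by means of
logarithmic inequalities. We replace these three analyses by one observation.
The determinant contains as a factor the difference between the slopes of two
adjacent chords of the convex function $z\log z$. This difference is positive,
and it grows when an outer stimulus moves outwards. Each theorem then takes a
few lines.

Section 2 sets up the model and the criterion. Section 3 states the theorems
and applies them to the standard distributions. Section 4 compares the proof
with earlier work and extends it to other regression functions, and Section 5
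summarizes. The complete proof is in Appendices A and B. Appendix C proves a
supplementary uniqueness result on which the theorems do not depend.

\section{Statistical model}

We use the model of \cite{H}. At stimuli $L\le x_1<x_2<x_3\le U$, with $L\ge0$
and $U<\infty$, we observe independent responses $y_{ij}$, $j=1,\dots,n_i$,
with densities $\exp\{[y\theta_i-b(\theta_i)]/a(\phi)+c(y,\phi)\}$ and means
\[
b'(\theta_i)=\mu_i=\beta_1+\beta_2z_i,\qquad z_i=x_i^{\beta_3},\qquad
\beta_1\ge0,\quad\beta_2>0,\quad\beta_3>0.
\]
Thus $x_i$, $z_i$ and $\mu_i$ increase together. The canonical link
$g=(b')^{-1}$ is assumed to be twice differentiable on the interval of means
$[\beta_1+\beta_2L^{\beta_3},\beta_1+\beta_2U^{\beta_3}]$, and all conditions
on $g$ refer to this interval. Since $g'(\mu)b''(g(\mu))=1$ and $b''\ge0$, we
have $g'>0$. The hypothesis $g'\ge0$ of \cite{H} is therefore automatic.

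\subsection{Maximum likelihood estimation}

The score for $\boldsymbol\beta=(\beta_1,\beta_2,\beta_3)^T$ is
$\sum_{i,j}(y_{ij}-\mu_i)g'(\mu_i)\nabla\mu_i/a(\phi)$, and
$\mathsf{VAR}(y_{ij})=a(\phi)/g'(\mu_i)$. Hence the Fisher information for
$\boldsymbol\beta$ is $I_{3\times3}(\boldsymbol\beta)/a(\phi)$, with
\[
I_{3\times3}(\boldsymbol\beta)=\boldsymbol X^T\boldsymbol W\boldsymbol X,
\qquad \boldsymbol W=\mathrm{diag}\big(n_ig'(\mu_i)\big).
\]
Row $i$ of the $3\times3$ matrix $\boldsymbol X$ is
$\nabla\mu_i^T=(1,\,z_i,\,\beta_2\beta_3^{-1}f(z_i))$, where $f(z)=z\log z$ and
$f(0)=0$.

\subsection{D-optimality criterion}

The quantity to be maximized is
\begin{equation}\label{eq:D}
D=|I_{3\times3}(\boldsymbol\beta)|=|\boldsymbol X|^2|\boldsymbol W|
=C\,H^2\,g'(\mu_1)g'(\mu_2)g'(\mu_3),
\end{equation}
where $C=n_1n_2n_3\beta_2^2\beta_3^{-2}$ and
\begin{equation}\label{eq:H}
H=\begin{vmatrix}1&z_1&f(z_1)\\1&z_2&f(z_2)\\1&z_3&f(z_3)\end{vmatrix}
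=z_1z_2\log\tfrac{z_2}{z_1}-z_1z_3\log\tfrac{z_3}{z_1}
+z_2z_3\log\tfrac{z_3}{z_2}.
\end{equation}
When $x_1=0$, terms with a factor $z_1$ are read as zero throughout. The
determinant $D$ is formula (7) of \cite{H}, and all three theorems are
statements about it. As noted there, $D$ also serves when $\phi$ is unknown and
the information for $\phi$ does not depend on the means, because the scores for
$\boldsymbol\beta$ and $\phi$ are uncorrelated.

\section{D-optimal designs}

Theorems \ref{t1}, \ref{t2} and \ref{t3} contain the theorems with the same
numbers in \cite{H}. Each optimizes one stimulus while the other two are held
at arbitrary values.

\begin{thm}\label{t1}
Let $g''\le0$ and fix $x_2$ and $x_3$. Then $D$ is strictly decreasing in
$x_1\in[L,x_2)$, so that $x_1^{\mathrm{opt}}=L$.
\end{thm}
\begin{proof}
Given in Appendix B.
\end{proof}

The condition says that the variance of the response is a non-decreasing
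function of its mean.

\begin{thm}\label{t2}
Let $\mu g''(\mu)+2g'(\mu)\ge0$ and fix $x_1$ and $x_2$. Then $D$ is strictly
increasing in $x_3\in(x_2,U]$, so that $x_3^{\mathrm{opt}}=U$.
\end{thm}
\begin{proof}
Given in Appendix B.
\end{proof}

This condition says that the coefficient of variation is a non-increasing
function of the mean. In \cite{H} it is accompanied by $g''\le0$, which turns
out to be unnecessary.

\begin{thm}\label{t3}
Fix $x_1$ and $x_3$. Then $D$ attains a maximum over $x_2\in(x_1,x_3)$, and
every maximizer $x_2^{\mathrm{opt}}$ solves
\begin{equation}\label{eq:x2}
\begin{split}
\beta_2\beta_3g''(\mu_2)\Big[(x_1x_2)^{\beta_3}\log\tfrac{x_2}{x_1}
-(x_1x_3)^{\beta_3}\log\tfrac{x_3}{x_1}
+(x_2x_3)^{\beta_3}\log\tfrac{x_3}{x_2}\Big]&\\
{}+2g'(\mu_2)\Big[\beta_3x_1^{\beta_3}\log\tfrac{x_2}{x_1}
+\beta_3x_3^{\beta_3}\log\tfrac{x_3}{x_2}+x_1^{\beta_3}-x_3^{\beta_3}\Big]&=0.
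\end{split}
\end{equation}
If $g''\le0$, then every maximizer also satisfies
\begin{equation}\label{eq:bound}
\beta_3\log x_2^{\mathrm{opt}}\le
\frac{x_3^{\beta_3}\log(x_3^{\beta_3})-x_1^{\beta_3}\log(x_1^{\beta_3})}
{x_3^{\beta_3}-x_1^{\beta_3}}-1.
\end{equation}
\end{thm}
\begin{proof}
Given in Appendix B.
\end{proof}

Under the conditions of Theorems \ref{t1} and \ref{t2}, the design $(L,x_2,U)$
beats every other design with the same middle stimulus. The jointly optimal
design therefore exists and is given by Theorem \ref{t3} with $x_1=L$ and
$x_3=U$. We also recover Corollary 1 of \cite{H}.

\begin{cor}\label{c1}
If $g''\le0$ and $x_1=0$, then $x_2^{\mathrm{opt}}$ lies in
$(0,x_3\exp\{-1/\beta_3\}]$ and solves
\[
\beta_2\beta_3g''(\mu_2)x_2^{\beta_3}\log\tfrac{x_3}{x_2}
+2g'(\mu_2)\big[\beta_3\log\tfrac{x_3}{x_2}-1\big]=0.
\]
\end{cor}
\begin{proof}
Put $x_1=0$ in \eqref{eq:x2} and \eqref{eq:bound}, and divide the former by
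$x_3^{\beta_3}$.
\end{proof}

\subsection{Examples}\label{sec:ex}

In terms of the variance function $V=1/g'$, Theorem \ref{t1} asks that $V(\mu)$
be non-decreasing and Theorem \ref{t2} that $V(\mu)/\mu^2$ be non-increasing.

\medskip\noindent\textbf{Gaussian Distribution:}
Here $V=1$, so the outer stimuli are $L$ and $U$. Since $g''=0$, equation
\eqref{eq:x2} says that \eqref{eq:bound} is an equality. This is the design of
\cite{BL,HC,DKBB} in the present parametrization.

\medskip\noindent\textbf{Poisson, Negative Binomial and Gamma Distributions:}
The variance functions are $\mu$, $\mu(\mu+k)/k$ with known size $k>0$, and
$\mu^2$. All three meet both conditions, so the outer stimuli are again $L$
and $U$.

\medskip\noindent\textbf{Binomial Distribution:}
Here $V(\mu)=\mu(N-\mu)/N$ on $(0,N)$. The theorems of \cite{H} apply only when
the means do not exceed $N/2$, and larger means were examined there by a grid
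search. The restriction can be dropped.

\begin{cor}\label{c2}
For Binomial responses whose interval of means lies in $(0,N)$, the conclusions
of Theorems \ref{t1} and \ref{t2} hold. In particular,
$x_1^{\mathrm{opt}}=L$ and $x_3^{\mathrm{opt}}=U$.
\end{cor}
\begin{proof}
The function $Q$ in factorization \eqref{eq:key} of Appendix A is
\[
Q(\mu)=N\,\Big|1-\frac{\mu_2}{\mu}\Big|\,\Big|1-\frac{N-\mu_2}{N-\mu}\Big|.
\]
Each expression between bars is monotone in $\mu$ and vanishes at $\mu_2$. So
$Q(\mu_1)Q(\mu_3)$ grows when an outer stimulus moves outwards, as does the
factor $\Delta^2$ in \eqref{eq:key}.
\end{proof}

\noindent\textbf{Inverse Gaussian Distribution:}
For $V(\mu)=\mu^3$, Theorems \ref{t1} and \ref{t3} apply but Theorem \ref{t2}
does not. Numerical examples with $x_3^{\mathrm{opt}}<U$ are given in
\cite[Table 2]{H}.

\medskip
Neither Theorem \ref{t3} nor its counterpart in \cite{H} asserts that
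\eqref{eq:x2} has only one root. For these examples it does.

\begin{prop}\label{p1}
For each of the six distributions above and any fixed $x_1<x_3$, equation
\eqref{eq:x2} has exactly one root in $(x_1,x_3)$.
\end{prop}
\begin{proof}
Given in Appendix C.
\end{proof}

\section{Relations to Earlier Work and Extensions}

\subsection{Existing Proofs}

From \cite{H} we keep the substitution $z=x^{\beta_3}$, the weighted form
$\boldsymbol X^T\boldsymbol W\boldsymbol X$ of the linearization in \cite{BL},
the plan of moving one stimulus at a time, and the idea of reading
\eqref{eq:bound} from the signs in the stationarity equation. The monotonicity
of chord slopes and the expression of a determinant such as $H$ through divided
differences are classical; see \cite{KS} for the general theory. Our
contribution is to combine these in factorization \eqref{eq:key}, where each
outer weight $g'(\mu_i)$ is paired with the squared distance from $\mu_i$ to
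$\mu_2$.

This removes most of the steps in \cite[Appendix B]{H}. That proof computes the
stationary point of $H$ in each of the three variables, and locates it relative
to the other stimuli through the inequalities $t-\log t\ge1$ and
$t-t\log t\le1$. For the third stimulus it also rearranges the derivative of
$D$ and proves the estimate $z_3\,\partial H/\partial z_3\ge H$. For the second
stimulus it finds a root from the limiting behavior of a logarithmic
derivative. The present proof locates no stationary point of $H$, needs none of
these estimates, and never differentiates $H$ or $D$ with respect to an outer
stimulus.

The complete class theorems of \cite{Y,DM} offer a different route to boundary
points and cover designs with any number of stimuli. They require the entries
of the information matrix to generate a Chebyshev system. Here those entries
contain $g'(\mu)$, so this is a further property to be checked for the link
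function at hand. We make no use of those theorems.

\subsection{Other Regression Functions}

The authors of \cite{H} expected their results to carry over to similar curves.
For the outer stimuli our proof identifies such a class, since it uses nothing
about $f$ except that $f'$ is strictly increasing. Let
$\mu=\beta_1+\beta_2z(x,\beta_3)$ with $\beta_1\ge0$ and $\beta_2>0$, where
$z\ge0$ is continuous and strictly increasing in $x$. Suppose that, at the
given $\beta_3$, the derivative $\partial z/\partial\beta_3$ is a non-zero
constant times $f(z)$ for such a function $f$. Then \eqref{eq:key} holds with
another positive constant, and Theorems \ref{t1} and \ref{t2} and Corollary
\ref{c2} follow as before.

One example is the EMAX curve $z=x/(\beta_3+x)$, for which
$\partial z/\partial\beta_3=(z^2-z)/\beta_3$. For Gaussian, Poisson and
Binomial responses, the use of both endpoints for this curve is already in
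\cite[Theorem 3.2]{DKB}.

\section{Summary and Discussion}

The three theorems of \cite{H} rest on the convexity of $z\log z$. Moving an
outer stimulus outwards always increases the difference of the chord slopes. It
therefore improves the design whenever the distance from its mean to the middle
mean, measured in its own standard deviations, does not shrink. The conditions
on the link function are simple ways to guarantee this, and the Binomial
distribution has the property at all admissible means.

As in \cite{H}, optimality is local and refers to designs with three stimuli.
We have not addressed whether additional stimuli can increase the determinant.

\section*{Appendix A}

This appendix factorizes $D$. For $0\le u<v$, the slope of the chord of $f$
over $[u,v]$ is
\[
s(u,v)=\frac{f(v)-f(u)}{v-u}=\int_0^1f'\big((1-t)u+tv\big)\,dt.
\]
It is strictly increasing in both arguments, because $f'(z)=1+\log z$ is
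strictly increasing. In particular $s(z_1,z_2)<s(z_1,z_3)<s(z_2,z_3)$. Hence
\[
\Delta=s(z_2,z_3)-s(z_1,z_2)
\]
\emph{is positive, and it increases strictly when $x_1$ is lowered or $x_3$ is
raised.}

In \eqref{eq:H}, subtract the second row from the third and then the first row
from the second. This gives
\begin{equation}\label{eq:Hfac}
H=\begin{vmatrix}z_2-z_1&f(z_2)-f(z_1)\\z_3-z_2&f(z_3)-f(z_2)\end{vmatrix}
=(z_2-z_1)(z_3-z_2)\,\Delta>0.
\end{equation}
Since $z_i-z_2=(\mu_i-\mu_2)/\beta_2$, formula \eqref{eq:D} becomes
\begin{equation}\label{eq:key}
D=C\beta_2^{-4}g'(\mu_2)\,Q(\mu_1)\,Q(\mu_3)\,\Delta^2,
\qquad Q(\mu)=(\mu-\mu_2)^2g'(\mu),
\end{equation}
in which every factor is positive.

\section*{Appendix B}

\subsection*{Proof of Theorem \ref{t1}}

Lower $x_1$. Then $(\mu_1-\mu_2)^2$ increases, and $g'(\mu_1)$ does not
decrease because $g''\le0$. So $Q(\mu_1)$ and $\Delta^2$ both increase, while
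the other factors of \eqref{eq:key} stay fixed.\qed

\subsection*{Proof of Theorem \ref{t2}}

Raise $x_3$, and write
\[
Q(\mu_3)=(1-\mu_2/\mu_3)^2\cdot\mu_3^2g'(\mu_3).
\]
The first factor increases because $0<\mu_2<\mu_3$. The second does not
decrease because $(\mu^2g'(\mu))'=\mu[\mu g''(\mu)+2g'(\mu)]\ge0$. So
$Q(\mu_3)$ and $\Delta^2$ both increase, while the other factors of
\eqref{eq:key} stay fixed.\qed

\subsection*{Proof of Theorem \ref{t3}}

By \eqref{eq:D} we must maximize $g'(\mu_2)H^2$. As a function of
$z_2\in[z_1,z_3]$ it is continuous. It vanishes at both ends, where two rows in
\eqref{eq:H} coincide, and it is positive in between by \eqref{eq:Hfac}. Thus
it has a maximum, and every maximizer is an interior point at which the
derivative vanishes. Dividing that derivative by $H>0$ gives
\begin{equation}\label{eq:stat}
\beta_2g''(\mu_2)H+2g'(\mu_2)H'=0,
\end{equation}
where, by \eqref{eq:H},
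\[
H'=\frac{\partial H}{\partial z_2}
=z_1\log\tfrac{z_2}{z_1}+z_3\log\tfrac{z_3}{z_2}+z_1-z_3
=(z_3-z_1)\big[s(z_1,z_3)-1-\log z_2\big].
\]
With $z_i=x_i^{\beta_3}$, equation \eqref{eq:stat} is \eqref{eq:x2}. If
$g''\le0$, then \eqref{eq:stat} forces $H'\ge0$. This means
$\log z_2\le s(z_1,z_3)-1$, which is \eqref{eq:bound}.\qed

\medskip\noindent\textbf{Remark:}
Suppose that \eqref{eq:D} is used with a function $g$ that is not a canonical
link, and satisfies only $g'\ge0$ along with the other conditions of \cite{H}.
The first two proofs then give weak monotonicity, so $L$ and $U$ remain
optimal. In the third, either $g'(\mu_3)=0$ and $D$ vanishes for every $x_2$,
leaving nothing to optimize, or $g'>0$ on $[\mu_1,\mu_3]$ and the proof is
unchanged.

\section*{Appendix C}

This appendix proves Proposition \ref{p1}. The roots of \eqref{eq:x2} are the
stationary points of $\log D$ in $x_2$, and one exists by Theorem \ref{t3}. It
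suffices to show that $\log D$ is strictly concave in $\tau=\log(z_3/z_2)>0$.

Substituting $z_2=z_3e^{-\tau}$ in \eqref{eq:H} gives
\[
H=z_3e^{-\tau}\,\tau\,\Big[z_3-z_1-B\,\frac{e^\tau-1}{\tau}\Big],
\qquad B=z_1\log\tfrac{z_3}{z_1}\ge0.
\]
The bracket is positive because $H>0$, and concave because
$(e^\tau-1)/\tau=\int_0^1e^{t\tau}dt$ is convex. Its logarithm is therefore
concave, and $\partial_\tau^2\log H\le-\tau^{-2}$.

For each distribution in Section \ref{sec:ex}, $V(\mu_2)$ is a positive
constant times a (possibly empty) product of factors $r+\mu_2$ with $r\ge0$,
with one further factor $N-\mu_2$ in the Binomial case. A factor $r+\mu_2$ has
the form $p+qe^{-\tau}$ with $p\ge0$ and $q>0$, so
\[
\partial_\tau^2\log(r+\mu_2)=pqe^{-\tau}(p+qe^{-\tau})^{-2}\ge0.
\]
In the Binomial case $\mu_3<N$, so
$N-\mu_2=(N-\beta_1)(1-e^{-\tau-\delta})$ with
$\delta=\log[(N-\beta_1)/(\beta_2z_3)]>0$. Since $\sinh t\ge t$ for $t\ge0$,
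\[
\partial_\tau^2\log(N-\mu_2)=-\big[2\sinh\tfrac{\tau+\delta}{2}\big]^{-2}
\ge-\tau^{-2}.
\]
Up to a constant, $\log D=2\log H-\log V(\mu_2)$. In all six cases we conclude
that $\partial_\tau^2\log D\le-2\tau^{-2}+\tau^{-2}<0$.\qed

\end{document}
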